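# SHARP DIMENSION-FREE COMPLEXITY OF DETERMINISTIC SPLITTING METHODS WITH ADAPTIVE BLOCK ORDER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A splitting method for an $m$-block separable convex problem may choose each block subproblem after seeing all earlier results. We determine how many subproblems the best deterministic method needs in the worst case, when the dimension is unrestricted. To reduce the objective error plus the weighted constraint violation to $\varepsilon$, this number is $\sqrt{m(m^2-1)/12}\,DR/\varepsilon$, up to an additive term of at most $m$. Here $D$ and $R$ bound a primal and a dual solution. For smooth, strongly convex blocks with identity coefficient matrices, we find the exact optimal linear rate for every $m$ and every condition number. Both bounds are attained by Gauss-Seidel methods in the cyclic order, so no greedy or other adaptive deterministic rule improves them. In the convex case, a parallel version on $p$ processors, with $p$ dividing $m$, loses at most the factor $\sqrt{(m^2+2p^2)/(m^2-1)}$ in the leading term.

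## 1. Introduction

We study the linearly constrained problem

$$
\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in X_i\Big\},\tag{1}
$$

with $m\ge2$ closed proper convex functions $\theta_i$, closed convex sets $X_i\subseteq\mathbb R^{n_i}$, and matrices $A_i\in\mathbb R^{l\times n_i}$. The alternating direction method of multipliers (ADMM) and its relatives minimize the augmented Lagrangian of (1) over one block at a time, possibly with a proximal term. Every such subproblem has the form

$$
\min\Big\{\theta_i(x)-\lambda^TA_ix+\frac\beta2\|A_ix-v\|^2+\frac12\|x-x'\|_Q^2\ \Big|\ x\in X_i\Big\},\qquad\beta>0,\ Q\succeq0.\tag{2}
$$

For $m\ge3$ the direct Gauss-Seidel scheme can diverge [4]. Convergent schemes use back substitution [10], Jacobi updates [5], two groups of blocks [18], mixtures of old and new iterates [19], or graphs [1, 2, 3, 12]. Yang, Wang and Xu [20] use Gauss-Seidel updates inside pairs of blocks and Jacobi updates between the pairs. They attribute their smaller iteration counts to the use of recent information and to an adaptive step size. This raises a basic question. *How much can a method gain by making the best possible use of its information, including in the choice of the next block?*

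The answer is known in order of magnitude. Woodworth and Srebro [16] obtained the complexity of finite sums, which are the duals of (1), up to unspecified constant factors. Li and Lin [11] gave the corresponding bound for two-block splitting, and [17] gives bounds of this kind for fixed dependency graphs in stochastic optimization. Jacobi methods already attain the optimal deterministic order, so such bounds cannot distinguish Jacobi, cyclic and greedy schemes. Exact complexities are known for a single smooth function [6, 7], where no block has to be chosen.

We answer the question for all deterministic methods, in unrestricted dimension. Put

$$C_m=\sqrt{m(m^2-1)/12}.$$

For the convex class of Section 2, the least worst-case error $\mathcal E(T)$ attainable with $T\ge m$ subproblems satisfies

$$
\frac{C_mDR}{T-1}\ \le\ \mathcal E(T)\ \le\ \frac{C_mDR}{T-m+1}.\tag{3}
$$

The two sides differ by less than one sweep, and they coincide for $m=2$. If $A_i=I$ and the $\theta_i$ are $\mu$-strongly convex and $L$-smooth with $\kappa=L/\mu>1$, the least worst-case distance to the solution is of exact order $\rho^T$. Here $\rho\in(0,1)$ solves

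$$
\rho^{1-m}+\rho^{3-m}+\cdots+\rho^{m-1}=m\,\frac{\kappa+1}{\kappa-1}.\tag{4}
$$

Both upper bounds use the cyclic order.

The main contribution is the lower bounds. A problem that is hard for one order of the blocks can be easy for another, so the hard problem must be built before the order is known. We use a resisting oracle [13], together with the idea from [16] of leaving a block undetermined until it is called. The new ingredient is Lemma 3.4. It assigns weights to the blocks by combining the order of their last calls with the order of their next calls. Each weight is determined by the time it is needed, and the increments of the weights, for every order, are majorized by those of the cyclic order. This one lemma gives the sharp bound in both (3) and (4).

## 2. Notations and preliminaries

Norms are Euclidean. We write $P_G$ and $N_G$ for the projection onto and the normal cone of a closed convex set $G$, and $f^*$ for the conjugate of $f$. A decomposition $b=\sum_ib_i$ is given, where $b_i$ serves as an initial guess for $A_ix_i^*$. Let $\mathcal Z=\{z\in(\mathbb R^l)^m:\sum_iz_i=0\}$.

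**Assumption 1.** Every subproblem (2) has a solution, and (1) has a primal-dual solution $(x^*,\lambda^*)$ with

$$\sum_i\|A_ix_i^*-b_i\|^2\le D^2,\qquad\|\lambda^*\|\le R.$$

For fixed $m$ and $D,R>0$, let $\mathcal P$ be the class of these problems, in all dimensions. The error of a point $x$ is

$$
\operatorname{err}(x)=\theta(x)-\theta(x^*)+R\Big\|\sum_iA_ix_i-b\Big\|,
$$

with $\operatorname{err}(x)=+\infty$ if some $x_i\notin X_i$. It is nonnegative. When $\|\lambda^*\|\le R/2$, it bounds both $|\theta(x)-\theta(x^*)|$ and $\frac R2\|\sum_iA_ix_i-b\|$.

A *deterministic method* knows $A_i,b_i,D,R$ and makes $T$ *calls*. In call $t$ it names a block $i_t$ and a subproblem (2) for that block. It receives a minimizer and the value of $\theta_{i_t}$ there. At the end it returns a point $\bar x$ and, optionally, a multiplier $\bar\lambda$. All these choices are arbitrary functions of the earlier answers, with no restriction to linear operations. A parallel method is covered by listing its calls one after another. We define

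$$\mathcal E(T)=\inf_{\text{methods}}\ \sup_{\mathcal P}\ \operatorname{err}(\bar x).$$

Let $\mathcal P_\kappa\subset\mathcal P$ consist of the problems with $A_i=I$, $X_i=\mathbb R^l$, and $\mu$-strongly convex, $L$-smooth $\theta_i$, where $0<\mu<L$ are known. In this class a call may also ask for the value and gradient of $\theta_i$ or of $\theta_i^*$ at a point. Put $\sigma=(\kappa-1)/(\kappa+1)$. After translating the variables and scaling the objective, we may assume

$$b_i=0,\qquad\mu=\frac1{1+\sigma},\qquad L=\frac1{1-\sigma}.$$

Equivalently, $\theta_i^*$ is $(1-\sigma)$-strongly convex and $(1+\sigma)$-smooth. In particular, $\nabla\theta_i^*-I$ is $\sigma$-Lipschitz. The left side of (4) decreases strictly from $\infty$ to $m$ on $(0,1]$, so $\rho$ is well defined.

Finally, we recall majorization. For $v,v^\circ\in\mathbb R^m$ with equal sums, write $v\prec v^\circ$ if, for each $j$, any $j$ entries of $v$ sum to at least the sum of the $j$ smallest entries of $v^\circ$. Then the entries of $v$ lie in $[\min v^\circ,\max v^\circ]$, and

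$$\sum_i\phi(v_i)\le\sum_k\phi(v^\circ_k)\tag{5}$$

for every continuous convex function $\phi$ on this interval [9, Theorem 108].

## 3. Algorithms and Main Results

We first describe two algorithms and bound their errors. We then prove the matching lower bounds.

### 3.1. The proposed algorithms

The first algorithm is for $\mathcal P$. Dividing $A_i,b_i$ by $D$ and $\theta_i$ by $DR$, we assume $D=R=1$.

Let $p$ divide $m$, and split the blocks into $c=m/p$ groups of size $p$. The groups are visited cyclically for $K\ge c$ rounds, so $T=pK$. Let $B_k$ be the group used in round $k$. Put $N=K-c+1$, and for real $k$ let

$$\tau_k=\min\{1,\max\{0,k/N\}\},\qquad w_k=\tau_k-\tau_{k-c}.$$

Define $\alpha$, $\delta$ and $\gamma_k$ by

$$
\begin{array}{llll}
p=1:&\alpha=\sqrt{1-1/m},&\delta=C_m/N,&\gamma_k=\frac1{m-1}\sum_{j=1}^{m-1}\tau_{k-j},\\[1mm]
p\ge2:&\alpha=1,&\delta=\sqrt{m(c^2+2)/12}\,/N,&\gamma_k=\tau_{k-c/2}.
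\end{array}
$$

The penalty parameters are

$$
\beta_k=\frac{\delta\sqrt p}{\alpha r_k},\qquad r_k=\Big(\delta^2-p\sum_{j=1}^{c-1}(\tau_{k-j}-\gamma_k)^2\Big)^{1/2}.
$$

**Algorithm 1.**

**Step 1** (Initialization). Set $z^0=0$, $\lambda^0=0$ and $V_0(z,\lambda)=\frac\delta2(\|z\|^2+\|\lambda\|^2)$. Perform Steps 2 and 3 for $k=1,\dots,K$.

**Step 2** (Prediction). For all $i\in B_k$ in parallel, compute

$$
\begin{cases}
\tilde x_i^k\in\arg\min_{x\in X_i}\big\{\theta_i(x)-(\lambda^{k-1})^TA_ix+\frac{\beta_k}2\|A_ix-b_i-z_i^{k-1}\|^2\big\},\\
\tilde z_i^k=A_i\tilde x_i^k-b_i,\qquad\tilde\lambda_i^k=\lambda^{k-1}-\beta_k(\tilde z_i^k-z_i^{k-1}).
\end{cases}
$$

**Step 3** (Correction). Let $(z^k,\lambda^k)$ be any minimizer over $\mathcal Z\times\mathbb R^l$ of

$$V_k(z,\lambda)=V_{k-1}(z,\lambda)-w_k\sum_{i\in B_k}\langle\tilde z_i^k-z_i,\ \tilde\lambda_i^k-\lambda\rangle.$$

**Step 4** (Output). Return $\bar x_i=\sum_{k:\,i\in B_k}w_k\tilde x_i^k$.

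Write $u_i^k=\sum_{j\le k,\ i\in B_j}w_j$. The entries of $u^k$ are $\tau_k,\dots,\tau_{k-c+1}$, each repeated $p$ times. Since $w_k>0$ for $1\le k\le K$ and $u_i^K=1$, each $\bar x_i$ is a convex combination.

**Remark 1.** The correction takes $O(m)$ vector operations. Let $\Lambda_i=\sum_{j\le k,\ i\in B_j}w_j\tilde\lambda_i^j$, and let $\operatorname{av}$ denote the average over $i$. The minimizers are the solutions of

$$
\delta z_i=(u_i^k-\operatorname{av}u^k)\lambda-(\Lambda_i-\operatorname{av}\Lambda),\qquad
\delta\lambda=\sum_iu_i^kz_i-\sum_{j\le k}w_j\sum_{i\in B_j}\tilde z_i^j.
$$

**Remark 2.** The functions $V_k$ play the role of an estimate sequence [14]. For $p=1$, away from the first and last sweeps, the iteration reduces to the complete-graph splitting of [2, 3] with the limiting relaxation parameter $2$. We do not use this fact.

The second algorithm is for $\mathcal P_\kappa$. Put $q=\rho^2$ and $y_k=\sigma q^{k-(m-1)/2}$ for $0\le k<m$. By (4),

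$$\sum_ky_k=m,\qquad y_0y_{m-1}=\sigma^2,\qquad y_0>1.\tag{6}$$

**Algorithm 2.** Block indices are taken modulo $m$.

**Step 1** (Initialization). Set $s_1=\dots=s_m=0$. Perform Steps 2 and 3 for $t=1,\dots,T$, with $i\equiv t$.

**Step 2** (Prediction). Compute

$$x_i=\arg\min_x\Big\{\theta_i(x)+\frac{\|x-s_i\|^2}{2(y_0-1)}\Big\},\qquad\lambda=\frac{s_i-x_i}{y_0-1}.$$

**Step 3** (Correction). Subtract $(y_0-y_{m-1})\lambda$ from $s_i$. Add $(y_{k-1}-y_k)\lambda$ to $s_{i+k}$ for $1\le k<m$.

**Step 4** (Output). Return the latest $x_1,\dots,x_m$ and $\lambda$.

### 3.2. Convergence Analysis

The homogeneous quadratic part of $V_k$ is

$$\Phi_k(\zeta,\nu)=\frac\delta2(\|\zeta\|^2+\|\nu\|^2)-\sum_iu_i^k\langle\zeta_i,\nu\rangle.$$

**Lemma 3.1.** *For $1\le k\le K$, the number $r_k$ is real and positive, and*

$$\Phi_{k-1}(\zeta,\nu)\ge\frac{w_k}{4\beta_k}\sum_{i\in B_k}\|\beta_k\zeta_i+\nu\|^2\qquad\text{for all }\zeta\in\mathcal Z,\ \nu\in\mathbb R^l.$$

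**Proof.** We first show that, for $\tau\in\{\tau_k,\tau_{k-c}\}$,

$$\alpha^2p(\tau-\gamma_k)^2+p\sum_{j=1}^{c-1}(\tau_{k-j}-\gamma_k)^2\le\delta^2.\tag{7}$$

The map $k\mapsto\tau_k$ is $1/N$-Lipschitz. If $p=1$, the left side is the sum of squared deviations of $m$ consecutive values of $\tau$ from their mean. It is therefore at most $N^{-2}\sum_{j=0}^{m-1}(j-\frac{m-1}2)^2=\delta^2$. If $p\ge2$, it is at most $pN^{-2}\sum_{j=0}^{c-1}(j-\frac c2)^2=\delta^2$.

Put

$$a=\alpha\sqrt p\,\Big|\frac{\tau_k+\tau_{k-c}}2-\gamma_k\Big|,\qquad\omega=\frac{\alpha\sqrt p\,w_k}2.$$

Then (7) says that $r_k\ge a+\omega>0$.

It suffices to prove the inequality for $l=1$. With $\hat u=(u^{k-1}+u^k)/2$, it reads

$$\frac\delta2(\|\zeta\|^2+\nu^2)-\langle\hat u,\zeta\rangle\nu\ \ge\ \frac{w_k}4\sum_{i\in B_k}\Big(\beta_k\zeta_i^2+\frac{\nu^2}{\beta_k}\Big).\tag{8}$$

Split $\zeta=\zeta'+\zeta''$ orthogonally. If $p\ge2$, let $\zeta'$ be the restriction of $\zeta$ to $B_k$. If $B_k=\{i\}$, let $\zeta'_i=\zeta_i$ and $\zeta'_j=-\zeta_i/(m-1)$ for $j\ne i$. Since $\sum_j\zeta_j=0$, we may subtract $\gamma_k$ from every entry of $\hat u$. In both cases we obtain

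$$\sum_{i\in B_k}\zeta_i^2=\alpha^2\|\zeta'\|^2,\qquad|\langle\hat u,\zeta\rangle|\le a\|\zeta'\|+\sqrt{\delta^2-r_k^2}\,\|\zeta''\|.$$

Let $M=\frac\delta{2r_k}\|\zeta'\|^2+\frac{r_k}{2\delta}\nu^2$, so that $M\ge\|\zeta'\||\nu|$. Minimizing over $\|\zeta''\|$ shows that the left side of (8) is at least $r_kM-a\|\zeta'\||\nu|\ge(r_k-a)M$. The right side equals $\omega M$. This proves (8). $\square$

**Theorem 3.2.** *On $\mathcal P$, Algorithm 1 is well defined, and after $T=pK$ calls*

$$
\operatorname{err}(\bar x)\le\frac{C_mDR}{T-m+1}\quad(p=1),\qquad
\operatorname{err}(\bar x)\le\sqrt{\frac{m(m^2+2p^2)}{12}}\ \frac{DR}{T-m+p}\quad(p\ge2).
$$

**Proof.** We show by induction that $V_k\ge0$ on $\mathcal Z\times\mathbb R^l$. A quadratic function that is bounded below attains its minimum, so this also justifies Step 3.

Put $\zeta=z-z^{k-1}$ and $\nu=\lambda-\lambda^{k-1}$. Expanding $V_{k-1}\ge0$ at its minimizer gives $V_{k-1}(z,\lambda)\ge\Phi_{k-1}(\zeta,\nu)$. By Step 2,

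$$\beta_k(\tilde z_i^k-z_i)+(\tilde\lambda_i^k-\lambda)=-(\beta_k\zeta_i+\nu).$$

Hence $\langle\tilde z_i^k-z_i,\tilde\lambda_i^k-\lambda\rangle\le\|\beta_k\zeta_i+\nu\|^2/(4\beta_k)$, and Lemma 3.1 gives $V_k\ge0$.

Let $z_i^*=A_ix_i^*-b_i$. The optimality condition in Step 2 yields $\theta_i(\tilde x_i^k)-\theta_i(x_i^*)\le\langle\tilde\lambda_i^k,\tilde z_i^k-z_i^*\rangle$. By convexity, for $\|\lambda\|\le1$,

$$\theta(\bar x)-\theta(x^*)-\Big\langle\lambda,\sum_iA_i\bar x_i-b\Big\rangle\le V_0(z^*,\lambda)-V_K(z^*,\lambda)\le\delta.$$

Maximizing over $\lambda$ and undoing the scaling gives $\operatorname{err}(\bar x)\le\delta DR$. Since $pN=T-m+p$, this is the assertion. $\square$

**Theorem 3.3.** *On $\mathcal P_\kappa$, the output of Algorithm 2 after $T\ge m$ calls satisfies*

$$\|\bar x-x^*\|+\|\bar\lambda-\lambda^*\|\le C\rho^T,$$

*where $C$ depends only on $m,\mu,L,D,R$.*

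**Proof.** Just before a call of block $i$, define

$$a_k=s_{i+k}-x^*_{i+k}-(y_k-1)\lambda^*,\qquad W=\sum_{k=0}^{m-1}\frac{\|a_k\|^2}{y_k}.$$

Step 3 preserves $\sum_js_j=0$, so $\sum_ka_k=0$ by (6). Step 2 gives $\lambda=\nabla\theta_i(x_i)$. Put $\nu=\lambda-\lambda^*$ and $e=x_i-x_i^*-\nu$. Then $\|e\|\le\sigma\|\nu\|$ and $a_0=e+y_0\nu$.

Before the next call, the corresponding vectors are

$$a'_{k-1}=a_k+(1-q)y_{k-1}\nu\quad(1\le k<m),\qquad a'_{m-1}=e+y_{m-1}\nu.$$

Using $y_k=qy_{k-1}$, $\sum_{k\ge1}a_k=-a_0$ and (6), we get

$$
\begin{aligned}
W'-qW&=\frac{\|e+y_{m-1}\nu\|^2}{y_{m-1}}-\frac{q\|a_0\|^2}{y_0}-2(1-q)\langle a_0,\nu\rangle+(1-q)(y_0-y_{m-1})\|\nu\|^2\\
&=(y_0-qy_{m-1})\Big(\frac{\|e\|^2}{\sigma^2}-\|\nu\|^2\Big)\le0.
\end{aligned}
$$

Thus $\|a_0\|=O(\rho^t)$ at call $t$, uniformly over $\mathcal P_\kappa$. The vector $a_0$ is the sum of $x_i-x_i^*$ and $(y_0-1)\nu$. Their inner product is nonnegative, so each has norm at most $\|a_0\|$. Apply this to the last $m$ calls. $\square$

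### 3.3. Lower Bounds

An *order* is a sequence $i_1,i_2,\dots$ in which every block occurs infinitely often. A *rule* assigns numbers $\psi_i(s)$ to every order. It is *causal* if, whenever $i_t=i$, the numbers $\psi_i(s)$ with $s\le t$ depend only on $i_1,\dots,i_t$. Thus $\psi_i(s)$ may depend on the future, but only as far as the next call of block $i$.

We now construct the weights. Keep the blocks in a list with a fixed initial arrangement, and move each block to the front after it is called. This is the move-to-front list familiar from [15]. For $0\le n\le m$, let $S_n(t)$ be the set of the last $m-n$ blocks of the list just before call $t$.

For a set $S$ of blocks, sort its members by their first call at or after time $t$. Let $\operatorname{rk}_t(i,S)\in\{0,\dots,|S|-1\}$ be the position of $i\in S$ in this sorting.

Fix $q\in(0,1]$. Write $[k]=1+q+\dots+q^{k-1}$, with $[k]=0$ for $k\le0$. Define

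$$
\pi_i(t)=\sum_{n:\ i\in S_n(t)}q^{-n}\big[\operatorname{rk}_t(i,S_n(t))\big],\qquad v(t+1)=q^{-1}\pi(t)-\pi(t+1).\tag{9}
$$

For $0\le k<m$, put

$$
v_k^\circ=\sum_{n=1}^{m-1-k}q^{k-n}-[k]=
\begin{cases}m-1-2k,&q=1,\\[1mm]\dfrac{q^{2k+1-m}-1}{1-q},&q<1.\end{cases}\tag{10}
$$

These numbers decrease in $k$. They are the entries of $v$ for the cyclic order, after the first sweep.

**Lemma 3.4.** *The rules $\pi$ and $v$ are bounded and causal. For every order and every $t\ge1$,*

$$\pi_{i_t}(t)=0\qquad\text{and}\qquad v(t+1)\prec v^\circ.$$

**Proof.** Boundedness is clear. The set $S_n(s)$ depends only on the calls before $s$. The rank $\operatorname{rk}_s(i,S)$ counts the members of $S$ that are called from time $s$ on, before $i$ is. This proves causality. At time $t$, block $i_t$ has rank $0$ in every set containing it, so $\pi_{i_t}(t)=0$.

Write $S_n=S_n(t)$ and $S_n'=S_n(t+1)$. Let $a\in\{1,\dots,m\}$ be the position of $i_t$ in the list before call $t$. There are two cases.

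* If $n<a$, then $i_t\in S_n$ and $S'_{n+1}=S_n\setminus\{i_t\}$. For $i\in S'_{n+1}$ we have $\operatorname{rk}_t(i,S_n)=1+\operatorname{rk}_{t+1}(i,S'_{n+1})$.
* If $n\ge a$, then $i_t\notin S_n=S_n'$, and the ranks in this set do not change.

Fix a set $J$ of $j$ blocks, and put

$$E_n=\sum_{i\in J\cap S_n'}q^{\operatorname{rk}_{t+1}(i,S_n')},\qquad F_n=\sum_{i\in J\cap S_n'}\big[\operatorname{rk}_{t+1}(i,S_n')\big].$$

Note that $E_m=F_m=0$. Since $[k+1]=[k]+q^k$, the two cases give

$$
q^{-1}\sum_{i\in J}\pi_i(t)=\sum_{n=1}^aq^{-n}(F_n+E_n)+\sum_{n=a}^{m-1}q^{-n-1}F_n.
$$

Subtracting $\sum_{i\in J}\pi_i(t+1)=\sum_{n=0}^mq^{-n}F_n$, we obtain

$$
\sum_{i\in J}v_i(t+1)=-F_0+\sum_{n=1}^aq^{-n}E_n+\sum_{n=a+1}^mq^{-n}(F_{n-1}-F_n).\tag{11}
$$

The set $J\cap S_n'$ has at least $j-n$ members, and their ranks are distinct elements of $\{0,\dots,m-n-1\}$. Since $q^k$ is nonincreasing and $[k]$ is increasing in $k\ge 0$,

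$$
F_0\le\sum_{k=m-j}^{m-1}[k],\qquad
E_n\ge\sum_{k=m-j}^{m-n-1}q^k=q^{m-j}[j-n],\qquad
F_n\ge\sum_{k=0}^{j-n-1}[k].
$$

In the last sum of (11), each $F_n$ with $a\le n<m$ has a nonnegative coefficient, namely $q^{-a-1}$ or $q^{-n-1}-q^{-n}$. We may therefore replace these $F_n$ by their lower bounds. That sum is then at least

$$\sum_{n=a+1}^mq^{-n}[j-n]\ \ge\ \sum_{n=a+1}^mq^{-n}q^{m-j}[j-n].$$

Consequently, whatever the value of $a$,

$$
\sum_{i\in J}v_i(t+1)\ \ge\ \sum_{n=1}^mq^{-n}\sum_{k=m-j}^{m-n-1}q^k-\sum_{k=m-j}^{m-1}[k]\ =\ \sum_{k=m-j}^{m-1}v_k^\circ.
$$

The right side is the sum of the $j$ smallest entries of $v^\circ$. For $j=m$, every inequality above is an equality. Hence $v(t+1)\prec v^\circ$. $\square$

Next we turn a causal rule into a problem. All problems below have $A_i=I$ and $b_i=0$. To a polytope $G$ we attach a function $\theta_G$ and a change of variables $(x,\lambda)\mapsto(g,\xi)$ in one of two ways.

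**(a)** Let $\theta_G$ be the indicator function of $G$, and let $(g,\xi)=(x,\lambda)$.

**(b)** Define $\theta_G$ and $(g,\xi)$ by

$$
\theta_G^*(\lambda)=\frac{1+\sigma}2\|\lambda\|^2-\frac{\operatorname{dist}(2\sigma\lambda,G)^2}{4\sigma},\qquad
g=x-(1-\sigma)\lambda,\quad\xi=(1+\sigma)\lambda-x.
$$

In (b) we have $\nabla\theta_G^*(\lambda)=(1-\sigma)\lambda+P_G(2\sigma\lambda)$. Since $P_G$ is monotone and nonexpansive, $\theta_G$ is $\mu$-strongly convex and $L$-smooth. In both cases,

$$\lambda\in\partial\theta_G(x)\iff g\in G\ \text{ and }\ \xi\in N_G(g).\tag{12}$$

When (12) holds, the values $\theta_G(x)$ and $\theta_G^*(\lambda)$ depend only on $(x,\lambda)$ and not on $G$. Indeed, their sum is $\langle x,\lambda\rangle$, while $\theta_G(x)=0$ in (a) and $\operatorname{dist}(2\sigma\lambda,G)=\|\xi\|$ in (b). Every allowed call specifies a linear equation in $(x,\lambda)$ with exactly one solution satisfying (12). This solution determines the answer.

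**Lemma 3.5.** *Fix one of the constructions (a), (b), a causal rule $\psi$, and a deterministic method with $T$ calls in dimension $l=2T+2m$. There exist an order, orthonormal vectors $e_2,\dots,e_T$, a pair $(\bar x,\bar\lambda)$, and an $m$-dimensional subspace $H$ orthogonal to all $e_s$, all $\bar x_i$ and $\bar\lambda$, with the following property. For arbitrary $h_1,\dots,h_m\in H$, put*

$$
g_t=\sum_{s=2}^t\psi_{i_t}(s)e_s,\qquad
g_i^*=\sum_{s=2}^T\psi_i(s)e_s+h_i,\qquad
G_i=\operatorname{conv}\big(\{g_t:t\le T,\ i_t=i\}\cup\{g_i^*\}\big).
$$

*On the functions $\theta_{G_1},\dots,\theta_{G_m}$, the method calls $i_1,\dots,i_T$ and returns $(\bar x,\bar\lambda)$.*

**Proof.** We answer the calls one at a time. At time $t$ the method names $i_t$. If $t\ge2$, choose a unit vector $e_t$ orthogonal to the earlier $e_s$ and to $\xi_1,\dots,\xi_{t-1}$. By causality, $g_t$ is now determined. Answer the call using the polytope $\operatorname{conv}\{g_s:s\le t,\ i_s=i_t\}$, and let $(\hat g_t,\xi_t)$ be the resulting pair in (12).

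After $T$ calls the method returns $(\bar x,\bar\lambda)$. Continue the order cyclically, which determines all remaining $\psi_i(s)$. There are $2T+m$ vectors among $e_s,\xi_t,\bar x_i,\bar\lambda$, so we can choose $H$ orthogonal to all of them.

Every generator of $G_{i_t}$ that was not used at time $t$ differs from $g_t$ by an element of $\operatorname{span}\{e_s:s>t\}+H$. This space is orthogonal to $\xi_t$. Such a generator $g$ therefore satisfies

$$\langle\xi_t,g-\hat g_t\rangle=\langle\xi_t,g_t-\hat g_t\rangle\le0.$$

Hence $\xi_t\in N_{G_{i_t}}(\hat g_t)$, and the answer given at time $t$ is the true answer for $\theta_{G_{i_t}}$. Since the method is deterministic, its run on these functions is the run just constructed. $\square$

**Theorem 3.6.** *For $m\ge2$ and $T\ge m$, the least worst-case error on $\mathcal P$ over all deterministic methods satisfies*

$$\frac{C_mDR}{T-1}\le\mathcal E(T)\le\frac{C_mDR}{T-m+1}.$$

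*The lower bound already holds for $\theta_i=0$, $A_i=I$ and polytopes $X_i\subset\mathbb R^{2T+2m}$.*

**Proof.** The upper bound is Theorem 3.2. For the lower bound take $q=1$. By (9), Lemma 3.4 and (5), every order satisfies

$$
\sum_i\pi_i(t)=\sum_{n=0}^m\binom{m-n}2=2C_m^2,\qquad
\sum_iv_i(s)=0,\qquad
\|v(s)\|^2\le\sum_{k=0}^{m-1}(m-1-2k)^2=4C_m^2.
$$

Fix $0<\eta<D/(2C_m\sqrt{T-1})$. Apply Lemma 3.5 with construction (a) and $\psi=\eta v$. Choose nonzero vectors $h_i\in H$ with sum zero, so small that $\sum_i\|g_i^*\|^2\le D^2$.

Since $\sum_ig_i^*=0$, the problem with $\theta_i=0$ and $X_i=G_i$ has the primal-dual solution $x_i^*=g_i^*$, $\lambda^*=0$. It belongs to $\mathcal P$.

If $\operatorname{err}(\bar x)$ is finite, then $\bar x_i\in G_i$ for all $i$. Because $\bar x_i\perp H$ and $h_i\ne0$, the point $\bar x_i$ is a convex combination of the $g_t$ with $i_t=i$. Let $f=e_2+\dots+e_T$. For each such $t$,

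$$\langle f,g_t\rangle=\eta\big(\pi_i(1)-\pi_i(t)\big)=\eta\,\pi_i(1).$$

It follows that $\langle f,\sum_i\bar x_i\rangle=2\eta C_m^2$, and hence

$$\operatorname{err}(\bar x)=R\Big\|\sum_i\bar x_i\Big\|\ge\frac{2\eta C_m^2R}{\sqrt{T-1}}.$$

Let $\eta$ increase to $D/(2C_m\sqrt{T-1})$. $\square$

In particular, the least $T\ge m$ with $\mathcal E(T)\le\varepsilon$ lies between $\lceil C_mDR/\varepsilon\rceil+1$ and $\lceil C_mDR/\varepsilon\rceil+m-1$.

**Theorem 3.7.** *Let $m\ge2$ and $\kappa>1$. There is $C'>0$, depending only on $m,\mu,L,D,R$, with the following property. For every deterministic method with $T\ge m$ calls, some problem in $\mathcal P_\kappa$ with $l=2T+2m$ satisfies*

$$\|\bar x-x^*\|\ge C'\rho^T\qquad\text{and}\qquad\|\bar\lambda-\lambda^*\|\ge C'\rho^T.$$

*By Theorem 3.3, the root $\rho$ of (4) is therefore the optimal linear factor per call among deterministic methods on $\mathcal P_\kappa$.*

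**Proof.** Take $q=\rho^2$ in Lemma 3.4. For $s\ge2$ put

$$\hat Y_i(s)=\sigma\sqrt{1+(1-q)v_i(s)}.$$

The radicand is positive because $v_i(s)\ge v^\circ_{m-1}$. The square root is concave, so (5), (10) and (6) give

$$\sum_i\hat Y_i(s)\ge\sum_k\sigma q^{k-(m-1)/2}=m.$$

Go through the blocks in the order of their first call at or after $s$, and set

$$Y_i(s)=\min\Big\{\hat Y_i(s),\ m-\sum_{j\text{ before }i}Y_j(s)\Big\}.$$

Then $0\le Y_i(s)\le\hat Y_i(s)$ and $\sum_iY_i(s)=m$. The rule $Y$ is causal, since $Y_i(s)$ involves only blocks that are called no later than $i$.

Choose $\eta>0$ so that the sequence $(\eta\rho^s)_{s\ge2}$ has $\ell_2$-norm $R_0=\min\{R,D/m\}$. Apply Lemma 3.5 with construction (b) and $\psi_i(s)=\eta\rho^s(\sigma-Y_i(s))$. For the resulting order, consider the sequences

$$\lambda^*=(\eta\rho^s)_{s\ge2},\qquad x_i^*=\big(\eta\rho^s(1-Y_i(s))\big)_{s\ge2}.$$

They satisfy $\sum_ix_i^*=0$, $\|\lambda^*\|=R_0\le R$ and $\|x^*\|\le mR_0\le D$. Their tails $s>T$ span a space of dimension at most $m$. We regard them as vectors of $\mathbb R^l$ by sending the coordinates $2,\dots,T$ to $e_2,\dots,e_T$ and mapping the span of the tails isometrically into $H$.

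Choose the $h_i$ so that $g_i^*=x_i^*-(1-\sigma)\lambda^*$, and put $\xi_i^*=(1+\sigma)\lambda^*-x_i^*$. If $t\le T$ and $i_t=i$, then

$$
\begin{aligned}
\langle\xi_i^*,g_i^*-g_t\rangle&=\eta^2\sum_{s>t}q^s\big(\sigma^2-Y_i(s)^2\big)\\
&\ge-\eta^2\sigma^2(1-q)\sum_{s>t}q^sv_i(s)\\
&=-\eta^2\sigma^2(1-q)\,q^t\pi_i(t)=0,
\end{aligned}\tag{13}
$$

where the series telescopes by (9). Thus $\xi_i^*\in N_{G_i}(g_i^*)$. By (12), $\nabla\theta_{G_i}(x_i^*)=\lambda^*$ for all $i$. So $(x^*,\lambda^*)$ is the unique primal-dual solution, and the problem belongs to $\mathcal P_\kappa$.

The output is orthogonal to $H$, and therefore

$$\|\bar\lambda-\lambda^*\|\ge\|P_H\lambda^*\|=R_0\rho^{T-1}.$$

For $t=T$ and $i=i_T$, inequality (13) says that $\|P_H(\lambda^*-x_i^*)\|\le\sigma\|P_H\lambda^*\|$. Hence

$$\|\bar x-x^*\|\ge\|P_Hx_i^*\|\ge(1-\sigma)R_0\rho^{T-1}.\qquad\square$$

**Remark 3.** The dual of a problem in $\mathcal P_\kappa$ is to minimize $\sum_if_i(\lambda)$ with $f_i=\theta_i^*$. By Moreau's identity, a proximal step for $f_i$ is equivalent to one for $\theta_i$. Thus $\rho$ is also the optimal dimension-free deterministic rate for minimizing a sum of $m$ functions, each $\mu$-strongly convex and $L$-smooth, with gradient and proximal oracles for the components. This sharpens the estimate $\log(1/\rho)=\Theta(1/(m\sqrt\kappa))$ for large $\kappa$ from [16].

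## 4. Numerical Comparison

The numbers in this section are values of the proved worst-case bounds. No experiments were run.

### 4.1. Convex problems

After $N$ sweeps, the Jacobi version $p=m$ of Algorithm 1 has error at most $\sqrt m\,DR/(2N)$. By Theorem 3.6, no deterministic method with the same number of subproblems improves this guarantee on $\mathcal P$ by more than the factor

$$\sqrt{3m^2/(m^2-1)}.$$

This applies to the method of [20], with any step sizes and any adaptive regrouping of the blocks. The factor equals $2$ for $m=2$ and tends to $\sqrt3$ as $m\to\infty$. The cyclic version $p=1$ attains it as $N\to\infty$.

Table 1 shows that a few sequential groups capture almost all of this gain. Its last row is the limit, as $T\to\infty$, of the bound in Theorem 3.2 divided by $\mathcal E(T)$.

**Table 1.** Algorithm 1 compared with the best deterministic method, for $m=100$.

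| Processors $p$ | 100 | 50 | 25 | 10 | 1 |
|---|---|---|---|---|---|
| Rounds per sweep | 1 | 2 | 4 | 10 | 100 |
| Ratio to the optimum | 1.732 | 1.225 | 1.061 | 1.010 | 1 |

### 4.2. Smooth, strongly convex problems

Peaceman-Rachford splitting on the product space is a Jacobi method, with factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per sweep [8]. The optimal factor per sweep is $\rho^m$.

For $m=2$, equation (4) gives $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so the Jacobi factor is squared. For $m=3$ and $\kappa=13$ it gives $\rho^2=1/2$. The optimal factor per sweep is then $0.354$, compared with $0.566$ for the Jacobi method. For fixed $m$ and $\kappa\to\infty$, expanding (4) gives

$$\log\frac1\rho\sim\sqrt{\frac{12}{(m^2-1)\kappa}}.$$

The gain in the exponent therefore tends to $\sqrt{3m^2/(m^2-1)}$, as in the convex case.

## 5. Conclusion

We determined the dimension-free deterministic complexity of (1) to within one sweep. For smooth, strongly convex blocks with $A_i=I$, we determined the optimal linear rate exactly. In both cases the cyclic Gauss-Seidel order, with a suitable correction, matches a lower bound that holds for every adaptive choice of blocks and subproblems.

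The lower bounds use $A_i=I$ and a dimension proportional to the number of calls. They do not exclude faster methods in small dimension or for special matrices. They also do not apply to randomized methods, which are known to save a factor of order $\sqrt m$ for finite sums [16]. We have not determined the sharp constant for randomized methods, or the exact optimum when the calls must be made in adaptively chosen parallel batches.
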